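# Three-operator splitting with two nonsmooth nonconvex terms: convergence under a sharp angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for sparse and low rank recovery often contain two nonsmooth terms. The convergence theorem of Bian and Zhang for the nonconvex Davis–Yin splitting (DYS), like its later refinements, requires the first proximal term to be smooth. We replace this assumption by a condition on the angle between the directions in which the two proximal terms are nonsmooth. The algorithm is unchanged and its step size is constant. If the first term is weakly convex and the second is otherwise arbitrary, the theorem holds whenever the angle exceeds $\arccos(1/\sqrt3)\approx54.7^\circ$. This value is exact: at this angle and at every smaller positive one, there is a problem on which the method cycles for every step size. If the angle exceeds $64.4^\circ$, neither term needs any convexity or continuity. We treat both flat and curved singularities, and apply the results to low rank matrix recovery with outliers and to sparse recovery.

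## 1. Introduction

A sparse or low rank model usually combines a data term, a term that enforces the structure, and a smooth correction. This leads to the problem
$$\min_{x\in\mathbb R^n}\ \varphi(x):=F(x)+G(x)+H(x),\tag{1.1}$$
where $F$ and $G$ are accessed through their proximal mappings and $H$ through its gradient. Typical choices of $G$, such as $\|\cdot\|_0$ or a rank constraint, are not even weakly convex. The term $F$ may also be nonsmooth, for instance when it is a linear constraint, a normalization or a count of outliers.

The nonconvex theory of splitting methods rests on one smooth block, whose gradient controls the change of the multiplier. This idea underlies the analysis of ADMM by Wang, Yin and Zeng [20], and that of Douglas–Rachford splitting (DRS) by Li and Pong [13] and by Themelis and Patrinos [19]. Without a smooth block, DRS has been studied mainly for feasibility problems. There are local results for transversal sets with some regularity [11, 16], global results for particular pairs of sets [2, 6], and examples of cycles [5].

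Davis and Yin [10] introduced the following extension of DRS to three terms.

> **Algorithm 1 (DYS).** Given $\gamma>0$ and $x^0$, repeat
> $$\begin{aligned}y^{t+1}&\in\operatorname{prox}_{\gamma F}(x^t),\\ z^{t+1}&\in\operatorname{prox}_{\gamma G}\big(2y^{t+1}-x^t-\gamma\nabla H(y^{t+1})\big),\\ x^{t+1}&=x^t+z^{t+1}-y^{t+1}.\end{aligned}$$

Bian and Zhang [7] analyzed it when $\nabla F$ and $\nabla H$ are Lipschitz and $G$ is closed. For small $\gamma$, they showed that a sequence with a cluster point has finite length and yields a stationary point, provided that an energy function has the Kurdyka–Łojasiewicz (KL) property. Dao, Pham and Tung [9] and Alcantara, Lee and Takeda [1] enlarged the range of $\gamma$ and added a concave term, but kept $F$ smooth.

Nonsmooth $F$ has been treated with shrinking step sizes. Yurtsever, Mangalick and Sra [21] take $F$ and $G$ convex and let $\gamma$ depend on the number of iterations. Atenas and Solodov [3] take locally Lipschitz, Clarke regular terms, let the step sizes tend to zero, and obtain subsequential convergence.

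We keep the constant step size and the conclusion of [7], and drop the smoothness of $F$. Let $U$ and $V$ be subspaces containing the directions in which $F$ and $G$ are nonsmooth, and let $c$ be the cosine of the smallest angle between them. The setting of [7] is $U=\{0\}$, $V=\mathbb R^n$, $c=0$. Our contributions are the following.

1. We prove convergence of the whole sequence for $c<1/\sqrt3$ when $F$ is weakly convex. We prove it for $9c^2(1+c^2)<2$ when neither term is weakly convex, and for $c<1$ when both are. The proof adds a quadratic form in $y-z$ to the energy of [7].
2. We allow $U$ and $V$ to vary from point to point, for starting points near the feasible set. This covers manifold constraints and semi-algebraic sets.
3. We show that the constants $1/\sqrt3$ and $1$ cannot be improved.

To our knowledge, no earlier theorem gives convergence of DYS with a constant step size for a general class with $F$ nonsmooth and $G$ not weakly convex.

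Section 2 contains the definitions, Section 3 the results and Section 4 the applications. Section 5 concludes, and the proofs are in the appendices.

## 2. Notation and preliminaries

A function is *closed* if it is proper and lower semicontinuous. We write $\partial g$ for the limiting subdifferential, $\delta_S$ for an indicator function, and $P_T$ for the orthogonal projection onto a subspace $T$. A point $x$ is *stationary* if $0\in\partial\varphi(x)$.

Let $\operatorname{prox}_{\gamma g}(x)=\arg\min_z\{g(z)+\frac1{2\gamma}\|z-x\|^2\}$. We call $(z,v)$ a *$\gamma$-proximal pair* of $g$ if $z\in\operatorname{prox}_{\gamma g}(z+\gamma v)$, that is, if
$$\gamma\,[g(z')-g(z)-\langle v,z'-z\rangle]\ge-\tfrac12\|z'-z\|^2\quad\text{for all }z'.\tag{2.1}$$

For subspaces $U,V$, put $c=c(U,V):=\|P_VP_U\|$ and $W=(U+V)^\perp$. If $c<1$, every vector has a unique decomposition $\zeta=\zeta_U+\zeta_V+\zeta_W$ along these subspaces, and
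$$\|P_{V^\perp}\zeta\|^2\ge(1-c^2)\|\zeta_U\|^2+\|\zeta_W\|^2,\qquad \|P_{U^\perp}\zeta\|^2\ge(1-c^2)\|\zeta_V\|^2+\|\zeta_W\|^2.\tag{2.2}$$
Indeed, $P_{V^\perp}\zeta$ is the orthogonal sum of $P_{V^\perp}\zeta_U$ and $\zeta_W$, and the second inequality is symmetric. We write $\Pi\zeta:=\zeta_U$, so that $\|\Pi\|^2\le1/(1-c^2)$.

The next notion is related to partial smoothness [12], but it concerns all nearby points and assumes no regularity.

**Definition 2.1.** A closed function $g$ is *smooth along a subspace $T$ at $\bar x$* if the following holds. There are a neighborhood $\Omega$ of $\bar x$, a constant $K>0$, and $K$-Lipschitz maps $J:\Omega\to\mathrm{Lin}(T,\mathbb R^n)$ and $\omega:\Omega\to T$, with $J(\bar x)e=e$ for $e\in T$. For every $z\in\Omega\cap\operatorname{dom}g$ and $e\in T$ with $\|e\|\le1/K$, some $z'$ satisfies
$$\|z'-z-J(z)e\|\le K\|e\|^2,\qquad g(z')\le g(z)+\langle\omega(z),e\rangle+K\|e\|^2.\tag{2.3}$$

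**Lemma 2.2.** Let $g$ be closed.

(i) Suppose that $g=g_1\circ\Psi+g_0$ near $\bar x$, where $g_1$ is arbitrary, $\Psi$ and $g_0$ have Lipschitz derivatives, and $D\Psi(\bar x)$ is surjective. Then $g$ is smooth along $\ker D\Psi(\bar x)$ at $\bar x$.

(ii) Suppose that $g$ is semi-algebraic, has compact domain, and is Lipschitz on it. Then $\operatorname{dom}g$ is a finite disjoint union of manifolds such that, at each point, $g$ is smooth along the tangent space of the manifold containing that point.

**Definition 2.3** (after Poliquin [17]). A closed function $g$ is *lower nice at $\bar x$* if there is $K$ such that
$$g(z')\ge g(z)+\langle v,z'-z\rangle-K(1+\|v\|)\|z'-z\|^2$$
for all $z,z'$ near $\bar x$ and all $v\in\partial g(z)$.

Weakly convex functions and indicators of closed $C^2$ submanifolds are lower nice.

**Definition 2.4.** A closed function $g$ has the *KL property* at $\bar x$ if there are $\eta>0$ and a continuous concave $\psi:[0,\eta)\to\mathbb R_+$, of class $C^1$ on $(0,\eta)$, with $\psi(0)=0$ and $\psi'>0$, such that
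$$\psi'(g(x)-g(\bar x))\operatorname{dist}(0,\partial g(x))\ge1$$
for all $x$ near $\bar x$ with $0<g(x)-g(\bar x)<\eta$. The *exponent* is $\theta\in[0,1)$ if $\psi(s)$ is a multiple of $s^{1-\theta}$.

Closed semi-algebraic functions have this property, with some exponent, at each point where they have a subgradient; see [4].

## 3. Convergence analysis

Throughout, $F$ and $G$ are closed and $\nabla H$ is locally Lipschitz. For a sequence generated by Algorithm 1 and $t\ge1$, put
$$r^t=y^t-z^t,\qquad u^t=\frac{x^{t-1}-y^t}{\gamma},\qquad v^t=\frac{r^t}\gamma-u^t-\nabla H(y^t).\tag{3.1}$$
Then $(y^t,u^t)$ and $(z^t,v^t)$ are $\gamma$-proximal pairs of $F$ and $G$, respectively.

We distinguish three cases. The meaning of "convex-like" is specified in each assumption below.

| Case | Convex-like terms | Condition | Angle |
|---|---|---|---|
| (A) | $F$ | $c<1/\sqrt3$ | above $54.73\ldots^\circ$ |
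| (B) | none required | $9c^2(1+c^2)<2$ | above $64.36\ldots^\circ$ |
| (C) | $F$ and $G$ | $c<1$ | positive |

**Assumption 3.1** (flat singularities). There are subspaces $U,V$ and closed functions $f$ on $U$ and $g$ on $V$ such that
$$F=f\circ P_U+F_0,\qquad G=g\circ P_V+G_0,$$
where $\nabla F_0$, $\nabla G_0$ and $\nabla H$ are $L$-Lipschitz. One of (A)–(C) holds, where $F$ is called convex-like if $f$ is convex, and $G$ if $g$ is convex.

A weakly convex $f$ or $g$ becomes convex after moving a quadratic into the smooth part. Taking $U=\{0\}$, $V=\mathbb R^n$ and $G_0=0$ gives the assumptions of [7].

**Assumption 3.2** (curved singularities).

- (a1) $F$ and $G$ are bounded below, and $F(y)+G(z)+H(y)\to\infty$ as $\|y\|\to\infty$ with $\|y-z\|\le1$.
- (a2) For each $\bar x\in\operatorname{dom}\varphi$ there are subspaces $U,V$ such that $F$ is smooth along $U^\perp$ and $G$ is smooth along $V^\perp$ at $\bar x$, and one of (A)–(C) holds. Here convex-like means lower nice at $\bar x$. The subspaces and the case may depend on $\bar x$.

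The energy function of [7] can be written as
$$\Theta_\gamma(x,y,z)=F(y)+G(z)+H(y)+\langle\nabla H(y),z-y\rangle+\frac{\|x-y\|^2-\|x-z\|^2}{2\gamma}.$$
Let $\Theta_t=\Theta_\gamma(x^t,y^t,z^t)$ and $S_t=F(y^t)+G(z^t)+H(y^t)$. Since $x^t=z^t+\gamma u^t$, we have
$$\Theta_t=S_t-\langle u^t+\nabla H(y^t),r^t\rangle+\frac{\|r^t\|^2}{2\gamma}=S_t+\langle v^t,r^t\rangle-\frac{\|r^t\|^2}{2\gamma}.\tag{3.2}$$

To study one step, we drop the index $t$ and mark the index $t+1$ by $+$. Put
$$d=y^+-y,\quad k=z^+-z,\quad a=\gamma(u^+-u),\quad b=\gamma(v^+-v),\quad h=\gamma(\nabla H(y^+)-\nabla H(y)).$$
The algorithm gives
$$d=-r-a,\qquad k=-a-r^+,\qquad r^+=r+a+b+h.\tag{3.3}$$
Let $\rho^2=\|r\|^2+\|a\|^2+\|r^+\|^2$, and define the linearization errors
$$\begin{aligned}B_F&=\gamma[F(y)-F(y^+)+\langle u^+,d\rangle],& B_F'&=\gamma[F(y^+)-F(y)-\langle u,d\rangle],\\ B_G&=\gamma[G(z)-G(z^+)+\langle v^+,k\rangle],& B_G'&=\gamma[G(z^+)-G(z)-\langle v,k\rangle],\\ B_H&=\gamma[H(y)-H(y^+)+\langle\nabla H(y^+),d\rangle].\end{aligned}$$
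We call the step *$\varepsilon$-regular* if
$$\max\{\|h\|,\ \operatorname{dist}(a,U),\ \operatorname{dist}(b,V)\}\le\varepsilon\rho,\qquad B_H\ge-\varepsilon\rho^2,\tag{3.4}$$
$$\min\{B_F,B_F'\}\ge-\tfrac12\|P_Ud\|^2-\varepsilon\rho^2,\qquad \min\{B_G,B_G'\}\ge-\tfrac12\|P_Vk\|^2-\varepsilon\rho^2.\tag{3.5}$$
In cases (A) and (C) we require (3.5) without the term $\frac12\|P_Ud\|^2$. In case (C) we also omit $\frac12\|P_Vk\|^2$.

**Lemma 3.3** (corrected energy). In each of the cases (A)–(C), there are $\varepsilon,\kappa>0$ depending only on $c$, and a quadratic form $Q$ depending only on $U,V$, such that every $\varepsilon$-regular step satisfies
$$\gamma\Theta_{t+1}+Q(r^{t+1})\le\gamma\Theta_t+Q(r^t)-\kappa\rho^2.\tag{3.6}$$
Moreover,
$$Q(\zeta)+\tfrac12\|\zeta\|^2-\langle\Pi\zeta,\zeta\rangle\ge\kappa\|\zeta\|^2\quad\text{for all }\zeta.\tag{3.7}$$
In case (A), one can take $Q(\zeta)=\|\Pi\zeta\|^2-2\kappa\|\zeta\|^2$, with $\varepsilon$ and $\kappa$ equal to absolute constants times $1-3c^2$.

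We say that a sequence has the *descent property* if there are numbers $E_t$ and constants $C_0,\kappa_0>0$ such that, for all $t\ge1$,
$$|E_t-\Theta_t|\le C_0\|r^t\|^2,\qquad E_{t+1}\le E_t-\kappa_0\big(\|r^t\|^2+\|y^{t+1}-y^t\|^2\big).\tag{3.8}$$

**Theorem 3.4** (descent and boundedness).

(i) Let Assumption 3.1 hold. There is $\varepsilon_0(c)>0$, independent of the dimension and of the functions, such that every sequence generated with $\gamma L\le\varepsilon_0(c)$ has the descent property. If $\varphi$ is coercive, every such sequence is bounded. In case (A), $\varepsilon_0(c)$ is an absolute constant times $1-3c^2$.

(ii) Let Assumption 3.2 hold and let $M>0$. There is $\gamma_0>0$ with the following property. If $\gamma\le\gamma_0$, and $\|x^0-\xi\|^2\le M\gamma$ for some $\xi$ with $\varphi(\xi)\le M$, then every sequence generated from $x^0$ is bounded and has the descent property.

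In particular, any $x^0\in\operatorname{dom}\varphi$ is allowed in (ii) once $\gamma$ is small enough.

**Theorem 3.5** (global convergence of the whole sequence). Consider a sequence as in Theorem 3.4(i) or (ii), or any other DYS sequence with the descent property. Suppose that it has a cluster point $w^*=(x^*,y^*,z^*)$.

(i) We have $r^t\to0$ and $y^*=z^*$. The point $y^*$ is stationary, and
$$0\in\partial F(y^*)+\partial G(y^*)+\nabla H(y^*).$$

(ii) If $\Theta_\gamma$ has the KL property at $w^*$, then $(x^t,y^t,z^t)$ has finite length and converges to $w^*$. This applies whenever $F,G,H$ are semi-algebraic.

(iii) If the KL exponent is $\theta$, the convergence is R-linear for $\theta\le\frac12$. For $\theta>\frac12$, the distance to $w^*$ is $O(t^{-(1-\theta)/(2\theta-1)})$.

**Remark 3.6.** If $\nabla F$ is $L$-Lipschitz, then $\|r^t\|\le(1+\gamma L)\|y^{t+1}-y^t\|$. The decrease estimates of [7] and of [1, Theorem 3.5] therefore give (3.8) with $E_t=\Theta_t$, on their open step-size ranges. Thus Theorem 3.5 contains the whole-sequence theorem of [7] with no loss in step size. It also avoids the second derivative of $H$, which the proof in [7] uses.

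**Theorem 3.7** (sharpness).

(i) Let $U,V$ be any subspaces with $1/\sqrt3\le c<1$. There are semi-algebraic functions $F=f\circ P_U$ and $G=g\circ P_V$, with $f$ convex, for which the following holds with $H=0$. For every $\gamma>0$, Algorithm 1 has a sequence of period two with $\|x^0\|\le\gamma$, and none of its points $y^t,z^t$ is stationary. If $c>1/\sqrt3$, an open set of starting points gives nonconvergent sequences. For $n=2$, the example satisfies all of Assumption 3.2 except the bound on $c$.

(ii) There is a planar semi-algebraic problem that satisfies Assumption 3.2 in case (C), except that $c=1$, for which no DYS sequence converges.

Appendix A proves Lemmas 2.2 and 3.3 and Theorem 3.4. Appendix B proves Theorems 3.5 and 3.7.

## 4. Examples

Several models have variables $(x,e)$, where $\sigma e$ represents dense noise and $\sigma>0$ is a scaling chosen by the user:
$$F(x,e)=\phi(Ax-\sigma e-b_0),\qquad G(x,e)=R(x)+\ell(\sigma e).\tag{4.1}$$
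Here $\phi$ and $R$ are closed and $\nabla\ell$ is Lipschitz. Take $U=\{(A^T\lambda,-\sigma\lambda)\}$ and $V=\{(x,0)\}$. Then
$$c^2=\frac{\|A\|^2}{\|A\|^2+\sigma^2}.$$
Case (A) holds if $\phi$ is convex and $\sigma>\sqrt2\,\|A\|$. Case (B) holds for every $\phi$ if $\sigma\ge2.1\,\|A\|$.

### 4.1. Low rank matrix recovery

Let $A$ sample distinct entries of a matrix. Allowing gross outliers in the completion model of [7] gives
$$\min_{X,e}\ \underbrace{\mu\|AX-\sigma e-b_0\|_0}_{F}+\underbrace{\delta_{\{\operatorname{rank}\le r_0\}}(X)+\tfrac12\|\sigma e\|^2}_{G}+\underbrace{\tfrac\lambda2\|X\|_F^2}_{H},\qquad\lambda,\mu>0.$$
Both proximal terms are nonconvex and discontinuous. Since $AA^T=I$, the first proximal mapping reduces to hard thresholding. The second reduces to a truncated singular value decomposition.

The objective is coercive and semi-algebraic. Hence, for $\sigma\ge2.1$ and $\gamma\max\{\sigma^2,\lambda\}\le\varepsilon_0(c)$, DYS converges from every starting point, and the limit of $y^t$ is stationary.

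### 4.2. Compressed sensing and normalized sparse vectors

With $\phi=\delta_{\{0\}}$ and $H=0$, DYS for (4.1) is a form of graph projection splitting [14] for minimizing $R(x)+\ell(Ax-b_0)$. When $\sigma>\sqrt2\|A\|$, Theorems 3.4 and 3.5 apply to every closed regularizer, including $\|x\|_0$ and $\|x\|_1-\|x\|_2$. The example of Theorem 3.7(i) shows that the factor $\sqrt2$ is optimal, already for scalar $x$ and $e$.

For a curved example, let $F$ be the indicator of $\{x:x^TBx=1\}$, where $B\succ0$ has condition number $\nu$. Let $G$ be $\mu\|\cdot\|_0$ or the indicator of a sparsity constraint. A quadratic $H$ gives the sparse generalized eigenvalue problem.

At a feasible point $\bar x$, the function $F$ is lower nice, and Lemma 2.2(i) allows $U=\mathbb RB\bar x$. Since $G$ is invariant under positive scaling, it is smooth along $\mathbb R\bar x$, with $J(z)(\tau\bar x)=\tau z$ and $\omega=0$. Thus $V=\bar x^\perp$, and the Kantorovich inequality gives
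$$c=\sin\angle(\bar x,B\bar x)\le\frac{\nu-1}{\nu+1}.$$
Case (A) therefore holds if $\nu<2+\sqrt3$. For semi-algebraic $H$, DYS then converges from each feasible starting point for all sufficiently small $\gamma$.

## 5. Concluding remarks

The smoothness of $F$ in the nonconvex theory of DYS can be replaced by a separation between the singular directions of $F$ and $G$. When both terms are lower nice, transversality suffices, which is a nondegeneracy condition of the kind used in [8]. When only $F$ is lower nice, the critical angle is exactly $\arccos(1/\sqrt3)$.

We have not determined the critical cosine when neither term is lower nice. Our results place it between $0.432$ and $1/\sqrt3$. We have also not optimized the constant $\varepsilon_0(c)$.

## Appendix A. Proofs of Lemmas 2.2 and 3.3 and Theorem 3.4

*Proof of Lemma 2.2.* (i) Let $T=\ker D\Psi(\bar x)$. The map $\Xi(z)=(\Psi(z),P_Tz)$ is a local diffeomorphism, and both it and its inverse have Lipschitz derivatives. Take
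$$z'=\Xi^{-1}(\Xi(z)+(0,e)),\qquad J(z)e=D\Xi(z)^{-1}(0,e),\qquad\omega(z)=J(z)^T\nabla g_0(z).$$
Then $\Psi(z')=\Psi(z)$, and (2.3) follows from Taylor's formula.

(ii) We use Parusiński's theorem [15] on Lipschitz stratifications in the sense of Mostowski. It gives a finite stratification of the graph of $g$ into analytic manifolds with the following property. Any Lipschitz vector field on the union of the strata of dimension at most $j$, tangent to the strata, extends to such a field on the whole graph. Since $g$ is Lipschitz, the strata project diffeomorphically onto manifolds in $\mathbb R^n$.

Take a basis of the tangent space of the stratum through $(\bar x,g(\bar x))$. Extend each basis vector to a compactly supported smooth field on this stratum, then by zero to the other strata of no larger dimension, and then to the graph. Linear combinations give fields $(J(z)e,\langle\omega(z),e\rangle)$ whose size and Lipschitz constant are $O(\|e\|)$. Extend them as Lipschitz fields to the ambient space.

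By tangency and uniqueness of trajectories, the set of times at which a trajectory lies in the graph is open. It is also closed, so the graph is invariant. The time-one map differs from one Euler step by $O(\|e\|^2)$, which gives (2.3). ∎

*Proof of Lemma 3.3.* By (3.1) and $d-k=r^+-r$,
$$\gamma(S_t-S_{t+1})=B_F+B_G+B_H-\langle r^+,d\rangle+\gamma\langle v^+,r^+-r\rangle.$$
The second expression in (3.2) then gives
$$\gamma(\Theta_t-\Theta_{t+1})=B_F+B_G+B_H-\langle r^+,d\rangle-\langle b,r\rangle+\tfrac12\|r^+\|^2-\tfrac12\|r\|^2.$$
Insert $b=r^++d-h$, and expand using $a=-r-d$ and $k=d+r-r^+$. We obtain the identity
$$D:=2\gamma(\Theta_t-\Theta_{t+1})=(2B_F+\|d\|^2)+(2B_G+\|k\|^2)-2\|a\|^2+2B_H+2\langle h,r\rangle.\tag{A.1}$$
We will also use $B_F+B_F'=\langle a,d\rangle$ and $B_G+B_G'=\langle b,k\rangle$.

Consider an $\varepsilon$-regular step with $\varepsilon\le1$. For vectors, write $\zeta\approx\zeta'$ if $\|\zeta-\zeta'\|\le C\varepsilon\rho$. For numbers, write $\alpha\succeq\alpha'$ if $\alpha\ge\alpha'-C\varepsilon\rho^2$. The constants $C$ depend only on $c$, and they are absolute when $c^2<1/3$. All vectors below have norm at most $C\rho$. Hence substituting one vector for another under $\approx$ changes a quadratic expression by at most $C\varepsilon\rho^2$.

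Put
$$p=\Pi r,\quad p^+=\Pi r^+,\quad m=\tfrac12(p+p^+),\quad s=r+2a=a-d,\quad N=\|p^+\|^2-\|p\|^2.$$
By (3.3), $k=-s-b-h$. Thus (3.3) and (3.4) give
$$a\approx p^+-p,\qquad \Pi s\approx m+\tfrac32(p^+-p),\qquad P_{V^\perp}k\approx-P_{V^\perp}s,\qquad P_{U^\perp}d\approx-P_{U^\perp}r.$$
Since $2\langle m,p^+-p\rangle=N$, the first two relations yield
$$\|\Pi s\|^2\succeq\|m\|^2+\tfrac94\|a\|^2+\tfrac32N.\tag{A.2}$$
From (A.1), (3.4) and (3.5), we get in all cases
$$D\succeq(2B_F+\|d\|^2)+\|P_{V^\perp}s\|^2-2\|a\|^2.\tag{A.3}$$

We claim that there are $\kappa>0$ and a quadratic form $Q_0\ge\vartheta\|\Pi\,\cdot\,\|^2$, with $\vartheta>\frac12$, such that
$$D+2Q_0(r)-2Q_0(r^+)\succeq8\kappa(\|r\|^2+\|a\|^2).\tag{A.4}$$

**Case (A).** Here $B_F\succeq0$ and $\langle a,d\rangle\succeq0$. Since $\|d\|^2=\|s\|^2-\|a\|^2+2\langle a,d\rangle$, inequality (A.3) gives
$$D\succeq\|s\|^2+\|P_{V^\perp}s\|^2-3\|a\|^2.$$
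Eliminate $\|a\|^2$ by (A.2), and then use (2.2) and $\|P_{V^\perp}s\|\le\|s\|$:
$$\begin{aligned}D-2N&\succeq\|s\|^2+\|P_{V^\perp}s\|^2-\tfrac43\|\Pi s\|^2+\tfrac43\|m\|^2\\ &\ge\frac{2(1-3c^2)}{3(1-c^2)}\|s\|^2+\tfrac43\|m\|^2.\end{aligned}$$
We have $a\approx\frac23(\Pi s-m)$ and $r=s-2a$, so $C(\|s\|^2+\|m\|^2)\succeq\|r\|^2+\|a\|^2$. This proves (A.4) with $Q_0=\|\Pi\,\cdot\,\|^2$ and $\kappa$ an absolute constant times $1-3c^2$.

**Case (B).** Now $2B_F+\|d\|^2\succeq\|P_{U^\perp}r\|^2$. Combining (A.3), (2.2) and (A.2), we obtain
$$D-\tfrac32(1-c^2)N\succeq(1-c^2)(\|m\|^2+\|r_V\|^2)+\|r_W\|^2+\frac{1-9c^2}4\|a\|^2.\tag{A.5}$$
Adding the two bounds for $F$ in (3.5) gives $\langle a,d\rangle+\|P_Ud\|^2\succeq0$. As $a\approx P_Ua$, this says that $\|P_Ud+\frac a2\|^2\succeq\frac14\|a\|^2$. Moreover, $P_Ud+\frac a2\approx-(m+P_Ur_V)$ and $\|P_Ur_V\|\le c\|r_V\|$. The Cauchy–Schwarz inequality therefore gives
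$$(1+c^2)(\|m\|^2+\|r_V\|^2)\succeq\tfrac14\|a\|^2.\tag{A.6}$$
Using (A.6) in (A.5) when $9c^2>1$, we find
$$D-\tfrac32(1-c^2)N\succeq\min\{1-c^2,\ 2-9c^2(1+c^2)\}\,(\|m\|^2+\|r_V\|^2)+\|r_W\|^2.$$
The minimum is positive. The right side controls $\|a\|^2$ by (A.6), and hence also $\|r\|^2$, because $r\approx m-\frac a2+r_V+r_W$. So (A.4) holds with $Q_0=\frac34(1-c^2)\|\Pi\,\cdot\,\|^2$. The coefficient exceeds $\frac12$ since $c^2<\frac13$.

**Case (C).** Here $\langle a,d\rangle+\langle b,k\rangle\succeq0$. By (3.3), this gives $-\langle a+b,r+a+b\rangle\succeq0$, and so $\langle r-r^+,r^+\rangle\succeq0$. With (2.2), we get
$$\|r\|^2-\|r^+\|^2\succeq\|r^+-r\|^2\succeq(1-c^2)\|a\|^2.$$
Also $D\succeq\|d\|^2-2\|a\|^2$ by (A.3). Take $Q_0=\frac3{2(1-c^2)}\|\cdot\|^2\ge\frac32\|\Pi\,\cdot\,\|^2$. Then
$$D+2Q_0(r)-2Q_0(r^+)\succeq\|d\|^2+\|a\|^2\ge\tfrac13(\|r\|^2+\|a\|^2),$$
which is (A.4).

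Finally, put $Q=Q_0-2\kappa\|\cdot\|^2$. We have
$$\tfrac12\|\zeta\|^2-\langle\Pi\zeta,\zeta\rangle=\tfrac12\|\zeta-\Pi\zeta\|^2-\tfrac12\|\Pi\zeta\|^2.$$
Since $\vartheta>\frac12$, inequality (3.7) holds after decreasing $\kappa$ if necessary. By (A.4),
$$\gamma\Theta_t+Q(r)-\gamma\Theta_{t+1}-Q(r^+)\ge(2\kappa-C\varepsilon)\rho^2.$$
Choosing $\varepsilon\le\kappa/C$ proves (3.6). ∎

*Proof of Theorem 3.4(i).* We first show that every step is $2\gamma L$-regular. Note that $\|d\|^2,\|k\|^2\le2\rho^2$. The bounds on $h$ and $B_H$ follow from the Lipschitz continuity of $\nabla H$.

Applying (2.1) along $V^\perp$ gives $v^t-\nabla G_0(z^t)\in V$ for all $t$. Hence $\operatorname{dist}(b,V)\le\gamma L\|k\|$.

Next, apply (2.1) at $(z^+,v^+)$ with $z'=z^+-P_Vk$. Split the linearization error into the parts due to $g\circ P_V$ and to $G_0$. The first part is the same at $z'$ and at $z$, because $P_Vz'=P_Vz$. The second has absolute value at most $\frac L2\|k\|^2$ at both points. Therefore
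$$B_G\ge-\tfrac12\|P_Vk\|^2-\gamma L\|k\|^2.$$
If $g$ is convex, the first part is nonnegative, and so $B_G\ge-\frac12\gamma L\|k\|^2$. The same arguments apply to $B_G'$ and to $F$. This proves regularity.

For $2\gamma L\le\varepsilon$, Lemma 3.3 now gives (3.8) with $E_t=\Theta_t+Q(r^t)/\gamma$, since $\|r\|^2+\|d\|^2\le3\rho^2$.

For boundedness, put $\xi=z+\Pi^Tr$. Then $\xi-y\in U^\perp$ and $\xi-z\in V^\perp$, and both vectors have norm at most $C\|r\|$. Only the smooth parts of $F$ and $G$ change along these displacements. Hence
$$\begin{aligned}\gamma\varphi(\xi)&\le\gamma S_t+\gamma\langle u+\nabla H(y),\xi-y\rangle+\gamma\langle v,\xi-z\rangle+C\gamma L\|r\|^2\\&=\gamma\Theta_t-\tfrac12\|r\|^2+\langle\Pi r,r\rangle+C\gamma L\|r\|^2.\end{aligned}$$
If also $C\gamma L\le\kappa/2$, then (3.7) yields
$$\varphi(\xi^t)+\frac\kappa{2\gamma}\|r^t\|^2\le E_t\le E_1.$$
For coercive $\varphi$, this bounds $\xi^t$ and $r^t$, and hence $y^t$ and $z^t$. Applying $\Pi$ to (3.1) gives
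$$u-\nabla F_0(y)=\Pi\big(r/\gamma-\nabla F_0(y)-\nabla G_0(z)-\nabla H(y)\big).$$
So $u^t$ and $x^t$ are bounded as well. ∎

For curved singularities we need a local version of these estimates.

**Lemma A.1.** Let $g$ be smooth along $T=V^\perp$ at $\bar x$. There is a constant $C$ such that, for every $\varepsilon>0$, some $\eta>0$ has the following property. Let $\gamma\le\eta$, and let $(z_i,v_i)$, $i=1,2$, be $\gamma$-proximal pairs with $\|z_i-\bar x\|\le\eta$ and $\|\gamma v_i\|\le\eta$. Put $k=z_2-z_1$ and $b=\gamma(v_2-v_1)$. Then
$$\|P_Tv_i\|\le\varepsilon\|v_i\|+C,\qquad\|P_Tb\|\le\varepsilon(\|b\|+\|k\|),\tag{A.7}$$
$$\gamma[g(z_1)-g(z_2)+\langle v_2,k\rangle]\ge-\tfrac12\|P_Vk\|^2-\varepsilon(\|b\|^2+\|k\|^2).\tag{A.8}$$
If $g$ is lower nice at $\bar x$, the term $\frac12\|P_Vk\|^2$ can be omitted.

*Proof.* Use (2.3) with $\pm\tau e$, compare with (2.1), and let $\tau\downarrow0$. This gives $J(z_i)^Tv_i=\omega(z_i)$. Consequently,
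$$J(z_2)^Tb=\gamma(\omega(z_2)-\omega(z_1))-(J(z_2)-J(z_1))^T\gamma v_1,$$
which has norm at most $2K\eta\|k\|$. Since $\|J(z_i)^T-P_T\|\le K\eta$, we obtain (A.7).

Let $z'$ be the point given by (2.3) for $z=z_1$ and $e=P_Tk$. Then $\|z'-z_1-e\|=O(\eta)\|k\|$. From (2.1) at $z_2$ and (2.3) at $z_1$, we get
$$\gamma[g(z')-g(z_2)-\langle v_2,z'-z_2\rangle]\ge-\tfrac12\|P_Vk\|^2-O(\eta)\|k\|^2,$$
$$\gamma[g(z')-g(z_1)-\langle v_1,z'-z_1\rangle]\le K(\gamma+\|\gamma v_1\|)\|e\|^2\le2K\eta\|k\|^2.$$
The left side of (A.8) equals the first left side minus the second, plus $\langle b,z'-z_1\rangle$. This last term has absolute value at most $\|P_Tb\|\|k\|+O(\eta)\|b\|\|k\|$, which is $O(\eta)(\|b\|^2+\|k\|^2)$. This proves (A.8).

If $g$ is lower nice, Definition 2.3 directly bounds the left side of (A.8) below by $-O(\eta)\|k\|^2$. ∎

*Proof of Theorem 3.4(ii).* We take $\gamma\le1$ and proceed in four steps.

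**Step 1: a rough bound.** Suppose that $\bar y$, $\bar z$, $F(\bar y)$ and $G(\bar z)$ are bounded by a given constant, and that $x$ is within $O(\sqrt\gamma)$ of $\bar y$ and $\bar z$. Then the points $y,z$ computed from $x$ are within $O(\sqrt\gamma)$ of $x$, and $F(y),G(z)=O(1)$.

Indeed, $F$ is bounded below and
$$F(y)+\frac1{2\gamma}\|y-x\|^2\le F(\bar y)+\frac1{2\gamma}\|\bar y-x\|^2=O(1).$$
It follows that $2y-x-\gamma\nabla H(y)$ is within $O(\sqrt\gamma)$ of $\bar z$, and the same comparison applies to $G$.

**Step 2: local estimates.** Fix $\bar x\in\operatorname{dom}\varphi$, with its subspaces and its form $Q$. We claim that there are $\eta,\kappa>0$ such that the following hold for $\gamma\le\eta$.

- If $x^{t-1},y^t,z^t,x^t,y^{t+1},z^{t+1}\in B(\bar x,2\eta)$, then (3.6) holds.
- If $x^{t-1},y^t,z^t\in B(\bar x,2\eta)$, then
$$\Theta_t+\frac{Q(r^t)}\gamma\ge S_t-1+\frac\kappa\gamma\big(\|r^t\|^2+\|\gamma u^t\|^2\big).\tag{A.9}$$

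By (3.1), the relevant vectors $\gamma u$ and $\gamma v$ are $O(\eta)$. For small $\eta$, Lemma A.1 and the local Lipschitz continuity of $\nabla H$ make the step $\varepsilon$-regular. This gives the first assertion.

For the second, apply $\Pi$ to $r=\gamma u+\gamma v+\gamma\nabla H(y)$. The first bound in (A.7) gives
$$\|\gamma u-\Pi r\|\le C\varepsilon(\|\gamma u\|+\|\gamma v\|)+C\gamma.$$
Since $\|\gamma v\|\le\|r\|+\|\gamma u\|+C\gamma$, for small $\varepsilon$ this implies $\|\gamma u-\Pi r\|\le C(\varepsilon\|r\|+\gamma)$. By (3.2) and (3.7),
$$\gamma\Theta_t+Q(r)\ge\gamma S_t+\kappa\|r\|^2-C(\varepsilon\|r\|+\gamma)\|r\|\ge\gamma S_t+\tfrac\kappa2\|r\|^2-C\gamma^2.$$
Also $\|\gamma u\|^2\le C(\|r\|^2+\gamma^2)$. Decreasing $\kappa$ and $\eta$ gives (A.9).

**Step 3: a global energy.** By (a1), the level sets of $\varphi$ are compact. Cover $\mathcal K_0=\{\varphi\le M\}$ by finitely many open balls $B(\bar x_i,\eta_i)$ from Step 2, with forms $Q_i$.

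Apply Step 1 with $\bar y=\bar z=\xi$. It shows that $x^0,y^1,z^1$ are within $O(\sqrt\gamma)$ of $\xi$. By (3.2), it also provides $M_1\ge M$, independent of $\gamma$ and $x^0$,such that $\Theta_1+Q_i(r^1)/\gamma\le M_1$ for these $i$.

Cover $\mathcal K_1=\{\varphi\le M_1+1\}$ by adding finitely many balls from Step 2 whose closures miss $\mathcal K_0$. Let $\kappa$ be the least of the finitely many constants $\kappa_i$. Choose Lipschitz functions $\chi_i\ge0$, supported in the respective balls, whose sum is $1$ on a neighborhood of $\mathcal K_1$. Define
$$E_t=\Theta_t+\frac1\gamma\sum_i\chi_i(y^t)Q_i(r^t).$$
Let $-M_2$ be a lower bound for $F(y)+G(z)+H(y)$ when $y$ lies in the union of the doubled balls. Put $C_1=(M_1+M_2+1)/\kappa$.

**Step 4: induction.** We show that, for all sufficiently small $\gamma$ and all $t\ge1$,
$$E_t\le M_1,\qquad S_t\le M_1+1,\qquad\|r^t\|^2+\|\gamma u^t\|^2\le C_1\gamma.\tag{A.10}$$
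For $t=1$ and small $\gamma$, only the first group of balls contributes to $E_1$, so $E_1\le M_1$. Averaging (A.9) with the weights $\chi_i(y^1)$ gives the other two bounds.

Suppose that (A.10) holds at $t$. For $\tau\le1$, the sets
$$\{(y,z):F(y)+G(z)+H(y)\le M_1+1,\ \|y-z\|\le\tau\}$$
are compact, and they decrease to the diagonal of $\mathcal K_1$ as $\tau\downarrow0$. Thus $\operatorname{dist}(y^t,\mathcal K_1)$ is bounded by a quantity that tends to zero with $\gamma$, uniformly in $t$ and $x^0$.

Apply Step 1 with $(x,\bar y,\bar z)=(x^t,y^t,z^t)$. All six points listed in Step 2 then lie within $O(\sqrt\gamma)$ of $y^t$, with a uniform constant. So, for $\gamma$ below a uniform threshold, the weights sum to one at both $y^t$ and $y^{t+1}$. Furthermore, all six points lie in $B(\bar x_i,2\eta_i)$ whenever $\chi_i(y^t)+\chi_i(y^{t+1})>0$.

Average (3.6) with the weights $\chi_i(y^t)$. Replacing these weights by $\chi_i(y^{t+1})$ on the left costs $O(\|d\|\|r^+\|^2)=O(\sqrt\gamma)\rho^2$. For small $\gamma$, therefore,
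$$E_{t+1}\le E_t-\frac{\kappa}{2\gamma}\rho^2.\tag{A.11}$$
Averaging (A.9) at $t+1$ completes the induction.

The bounds (A.10) and (a1) imply boundedness, and (A.11) implies the descent property. ∎

## Appendix B. Proofs of Theorems 3.5 and 3.7

*Proof of Theorem 3.5.* (i) Let $(x^{t_j},y^{t_j},z^{t_j})\to w^*$. By lower semicontinuity and (3.8), the numbers $E_{t_j}$ are bounded below. Thus $E_t$ decreases to a finite limit $E_*$. It follows that $r^t\to0$, $y^*=z^*$ and $x^{t_j-1}\to x^*$.

Passing to the limit in the two proximal inequalities gives
$$y^*\in\operatorname{prox}_{\gamma F}(x^*),\qquad y^*\in\operatorname{prox}_{\gamma G}(2y^*-x^*-\gamma\nabla H(y^*)).$$
This proves the stated inclusion. The two subgradients are proximal, so adding their inequalities also gives $0\in\partial\varphi(y^*)$.

Testing the subproblems with $y^*$ and using lower semicontinuity shows that $F(y^{t_j})\to F(y^*)$ and $G(z^{t_j})\to G(y^*)$. Hence $E_*=\Theta_\gamma(w^*)$.

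(ii) We adapt the KL argument of [4]. Write $\Theta_\gamma=\Theta^0+R$, where
$$R(y,z)=H(y)+\langle\nabla H(y),z-y\rangle-H(z).$$
By (3.1), the function $\Theta^0$ has at $(x^t,y^t,z^t)$ the subgradient
$$\big(-r^t/\gamma,\ \ r^t/\gamma,\ \ r^t/\gamma+\nabla H(z^t)-\nabla H(y^t)\big).$$
The function $R$ is locally Lipschitz, with gradient $(\nabla^2H(y)(z-y),\nabla H(y)-\nabla H(z))$ almost everywhere. Its Lipschitz modulus at $(y^t,z^t)$ is therefore $O(\|r^t\|)$ near $w^*$. The sum rule $\partial\Theta^0\subset\partial\Theta_\gamma+\partial(-R)$ from [18, Exercise 10.10] gives
$$\operatorname{dist}(0,\partial\Theta_\gamma(x^t,y^t,z^t))\le C_2\|r^t\|\tag{B.1}$$
for iterates near $w^*$.

Put $\Delta_t=E_t-E_*$ and $\ell_t=(\|r^t\|^2+\|y^{t+1}-y^t\|^2)^{1/2}$. Thus $\ell_t$ is the distance from $(x^{t-1},y^t)$ to $(x^t,y^{t+1})$. If some $\Delta_t$ vanishes, the sequence is eventually constant, so assume $\Delta_t>0$ for all $t$.

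Let $t$ be large, with $(x^{t-1},y^t)$ in a small ball of radius $\delta$ about $(x^*,y^*)$. By (3.8), either $C_0\|r^t\|^2\ge\Delta_t/2$ or $\Theta_t-E_*>\Delta_t/2$. In the second case, the KL inequality and (B.1) give $C_2\psi'(\Delta_t/2)\|r^t\|\ge1$. In both cases, the concave function
$$\tilde\psi(s)=2C_2\psi(s/2)+2\sqrt{2C_0s}$$
satisfies $\tilde\psi'(\Delta_t)\ell_t\ge1$. Therefore
$$\tilde\psi(\Delta_t)-\tilde\psi(\Delta_{t+1})\ge\tilde\psi'(\Delta_t)\kappa_0\ell_t^2\ge\kappa_0\ell_t.\tag{B.2}$$

Choose a large $t_0$ such that
$$\|(x^{t_0-1},y^{t_0})-(x^*,y^*)\|+\tilde\psi(\Delta_{t_0})/\kappa_0<\delta.$$
By induction, (B.2) keeps all later pairs in the ball. It follows that $\sum_{j\ge t}\ell_j\le\tilde\psi(\Delta_t)/\kappa_0$ for $t\ge t_0$. Since $z^t=y^t-r^t$, all three sequences have finite length.

(iii) Put $\theta'=\max\{\theta,\frac12\}$. For large $t$, the inequality $\tilde\psi'(\Delta_t)\ell_t\ge1$ gives $\Delta_t^{\theta'}\le C\ell_t$. Hence $\Delta_t-\Delta_{t+1}\ge C^{-1}\Delta_t^{2\theta'}$. So $\Delta_t$ decays geometrically if $\theta'=\frac12$, and is $O(t^{-1/(2\theta'-1)})$ otherwise. The remaining length is $O(\Delta_t^{1-\theta'})$, which gives the rates. ∎

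*Proof of Theorem 3.7.* (i) Choose unit vectors $p\in U$ and $q\in V$ with $\langle p,q\rangle=c$, and let
$$F=\delta_{p^\perp},\qquad G(x)=\tfrac12(|\langle q,x\rangle|-1)^2.$$
For $\gamma>0$, put
$$\tau=\frac{2\gamma}{2+\gamma(1+3c^2)},\qquad x^0=-\frac\tau2(q+cp).$$
Then $0<\|x^0\|\le\tau\le\gamma$ and $\tau<1$. Projecting onto $p^\perp$ gives
$$y^1=-\frac\tau2(q-cp),\qquad w:=2y^1-x^0=\frac\tau2(3cp-q),\qquad\langle q,w\rangle=\frac\tau2(3c^2-1)\ge0.$$

The function $G$ is the minimum of $G_\pm(x)=\frac12(\langle q,x\rangle\mp1)^2$. When $\langle q,w\rangle\ge0$, the proximal point of $G_+$ is a proximal point of $G$. We may therefore take
$$z^1=w+\frac{\gamma}{1+\gamma}(1-\langle q,w\rangle)q=w+\tau q=\frac\tau2(q+3cp).$$
Then $x^1=x^0+z^1-y^1=-x^0$. Both functions are even, so the sequence can be continued with period two.

The points $\pm z^1$ lie outside $\operatorname{dom}F$. At $\pm y^1$ we have $0<|\langle q,y^1\rangle|<1$, so $\nabla G$ is a nonzero multiple of $q$. This vector is not parallel to $p$, and hence these points are not stationary.

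If $c>1/\sqrt3$, then $\langle q,w\rangle>0$. Near $\pm x^0$, the iteration is then the DRS map of the convex pair $(F,G_\pm)$, which is nonexpansive. Every sequence that starts close enough to $x^0$ stays equally close to the cycle, and so does not converge.

For $n=2$, we have $|\langle q,y\rangle|=\sqrt{1-c^2}\,\|y\|$ on $p^\perp$, which gives (a1). Lemma 2.2(i) gives the required smoothness along $U^\perp$ and $V^\perp$. For $\gamma\le1$, the starting point satisfies the condition of Theorem 3.4(ii) with $\xi=0$ and $M=1$.

(ii) Let $F$ and $G$ be the indicators of the closed unit discs centered at $(1,0)$ and $(-1,0)$, and let $H(x)=x_2$. The only feasible point is $0$, where Lemma 2.2(i) applies with $U=V=\mathbb R\times\{0\}$. A convergent DYS sequence would give
$$0\in\partial F(0)+\partial G(0)+(0,1).$$
This is impossible, because both subdifferentials are horizontal. ∎
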